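\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{center}
{\Large\bf Shepp Statistics for Fractional Brownian Motion\\[2pt] over Arbitrarily Long Horizons}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} Let $M_H(T)$ be the largest increment of a standard fractional Brownian motion over the windows of length at most one that start in $[0,T]$. For fixed $T$ it is known that $P(M_H(T)>u)\sim T\lambda(u)$ as $u\to\infty$, with an intensity $\lambda$ of Pickands type. We remove every upper restriction on $T$. For $H\in(0,1/2)$ we prove that, as $u\to\infty$ and uniformly in $T\ge T_0>0$,
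$$-\ln P(M_H(T)\le u)=\Lambda(u)T+\beta(u)-\bigl(\tfrac12+o(1)\bigr)u^2\lambda^2(u)T^{2H}+O\bigl(\lambda(u)e^{-cu^2}\bigr),$$
where $\Lambda\sim\lambda$ and $\beta=o(\lambda)$ do not depend on $T$. For every fixed $H\in(0,1)$ and $T\ge T_0$, the left-hand side is equivalent to $T\lambda(u)$ if and only if $u^2\lambda(u)T^{2H-1}\to0$. This condition can fail only for $H>1/2$, and we find the first-order asymptotics in the two remaining regimes.

{\bf Key Words:} Shepp statistics; fractional Brownian motion; uniform asymptotics; Poisson approximation; persistence; capacity.

{\bf AMS Classification:} Primary 60G15; secondary 60G70, 60F10

\section{Introduction}

Let $B_H$ be a standard fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$, that is, a continuous centered Gaussian process with $B_H(0)=0$ and $\E(B_H(t)-B_H(s))^2=|t-s|^{2H}$. We study its incremental field and the maximum of the associated Shepp statistic,
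$$Z_H(\tau,s)=B_H(s+\tau)-B_H(s),\qquad M_H(T)=\max_{\tau\in[0,1],\,s\in[0,T]}Z_H(\tau,s).$$
When a signal is scanned with windows of variable length, $\{M_H(T)\le u\}$ is the event that the threshold $u$ raises no false alarm up to time $T$. Its probability, as a function of $T$, gives the law of the first false alarm.

Write $\Psi$ for the standard normal tail. For fixed $T>0$,
\begin{equation}\label{known}
p(T):=P(M_H(T)>u)=T\lambda(u)(1+o(1)),\qquad u\to\infty,
\end{equation}
where
$$\lambda(u)=\begin{cases}H^{-1}2^{-1/H}\mathcal H_{2H}^2\,u^{2/H-2}\Psi(u),&H<1/2,\\ \widetilde{\mathcal H}_*\,u^2\Psi(u),&H=1/2,\\ \mathcal H_{2H}\,u^{1/H}\Psi(u),&H>1/2.\end{cases}$$
Here $\mathcal H_{2H}$ is the Pickands constant and $\widetilde{\mathcal H}_*\in(0,\infty)$ is Zholud's constant. The case $H=1/2$ is due to Zholud (2008), and the case $H<1/2$ is the main theorem of Hashorva and Tan (2013). The full range is covered by Proposition 3.5 of D\c{e}bicki, Hashorva and Ji (2016); see also Tan and Yang (2015). Hashorva and Tan remark that their formula extends to $T<e^{cu^2}$ with $c<1/2$. Horizons of order $1/\lambda(u)$ are covered by the Gumbel limit law, for which see also Tan (2017). These results give no rate, and for longer horizons they yield only $P(M_H(T)\le u)\to0$.

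We treat all horizons at once by studying
$$F(T)=F(T,u)=-\ln P(M_H(T)\le u).$$
Since $F(T)\sim p(T)$ when $p(T)\to0$, a result on $F$ that is uniform in $T$ describes the upper tail, the bulk and the lower tail together. Theorem \ref{th1} concerns the range $H<1/2$ of Hashorva and Tan. It shows that $F$ is affine in $T$ up to an exponentially small relative error, and it identifies the next term, which is of order $T^{2H}$. Theorem \ref{th2} gives, for every $H$, the exact range of validity of $F(T)\sim T\lambda(u)$ and the asymptotics outside that range. Formula \eqref{known} is an input to both proofs.

The closest work on long horizons concerns persistence. Shepp (1971) introduced the exponential decay rate for Brownian increments over a window of fixed length; see also Noonan and Zhigljavsky (2018). Capacity asymptotics go back to Bolthausen, Deuschel and Zeitouni (1995) for the lattice free field. Feldheim, Feldheim and Muirhead (2026) establish them for stationary Gaussian fields with a spectral singularity, and Li and Shi (2026) study phase transitions for the free field when the wall is near its critical height. Parts (ii) and (iii) of Theorem \ref{th2} are counterparts of these phenomena. Our field is rough and has non-constant variance, and the dominant window length can itself depend on the horizon.

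From this literature we borrow the splitting of a field into a local and a slowly varying part, and the Cameron--Martin shift of the latter. The proof of Theorem \ref{th1} combines the induction behind the local lemma of Erd\H{o}s and Lov\'asz (1975) with the interpolation behind the comparison inequalities of Slepian and Berman; see Piterbarg (1996).

The results are stated in Section 2 and proved in Section 3.

\section{Main Results}

Throughout, $H$ and $T_0>0$ are fixed and $\lambda=\lambda(u)$.

\begin{theo}\label{th1}
Let $H\in(0,1/2)$. For all large $u$ the limit $\Lambda(u)=\lim_{T\to\infty}F(T,u)/T$ exists and is finite. Put $\beta(u)=2p(1)-p(2)$. There is $c>0$ such that, as $u\to\infty$,
\begin{equation}\label{main}
-\ln P(M_H(T)\le u)=\Lambda(u)T+\beta(u)-\Bigl(\frac12+o(1)\Bigr)u^2\lambda^2T^{2H}+O\bigl(\lambda e^{-cu^2}\bigr),
\end{equation}
where both error terms are uniform in $T\in[T_0,\infty)$. Moreover,
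\begin{equation}\label{Lam}
\Lambda(u)=p(2)-p(1)+O(\lambda e^{-cu^2})\sim\lambda,\qquad \beta(u)=o(\lambda),
\end{equation}
and
\begin{equation}\label{unif}
\sup_{T\ge T_0}\Bigl|P(M_H(T)>u)-\bigl(1-e^{-\Lambda(u)T-\beta(u)}\bigr)\Bigr|=O(\lambda e^{-cu^2}).
\end{equation}
\end{theo}

For $H>1/2$ two further constants appear. Define
$$K\varphi(x)=H(2H-1)\int_0^1|x-y|^{2H-2}\varphi(y)\,dy .$$
For $\theta>0$ the equation $g=\theta K(e^{-g})$ has a unique continuous solution $g_\theta$ on $[0,1]$, and $g_\theta>0$; this is shown in Section 3. Set
$$\mathcal D_H(\theta)=\int_0^1\Bigl(1+\frac{g_\theta(x)}2\Bigr)e^{-g_\theta(x)}dx\in(0,1),\qquad
\mathcal C_H=\frac{\Gamma(3/2-H)}{2H\,\Gamma(3-2H)\,\Gamma(H+1/2)}.$$

\begin{theo}\label{th2}
Let $T\ge T_0$ and $u$ vary together, and put $\theta=u^2\lambda T^{2H-1}$.

(i) If $H\in(0,1)$, $u\to\infty$ and $\theta\to0$, then $F(T,u)\sim T\lambda$. For $H\le1/2$ this therefore holds uniformly in $T\ge T_0$.

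(ii) If $H>1/2$, $u\to\infty$ and $\theta\to\theta_0\in(0,\infty)$, then $F(T,u)\sim\mathcal D_H(\theta_0)\,T\lambda$.

(iii) If $H>1/2$, $u$ is bounded below by a positive constant and $\theta\to\infty$, then
$$F(T,u)\sim\tfrac12\,\mathcal C_H\,T^{2-2H}h^2,$$
where, with $v=\sqrt{u^2+2\ln\theta}$,
$$h=\max_{0<\tau\le1}\frac{v\tau^H-u}{\tau}=\begin{cases}v-u,&(1-H)v\le u,\\ H\bigl(\frac{1-H}{u}\bigr)^{1/H-1}v^{1/H},&(1-H)v>u.\end{cases}$$
\end{theo}

{\bf Remark.} a) For fixed $T$, \eqref{unif} and \eqref{Lam} reduce to the theorem of Hashorva and Tan. They also show that the two numbers $p(1)$ and $p(2)$ determine the tail for all $T\ge T_0$ with relative error $O(e^{-cu^2})$. We do not evaluate these two numbers beyond \eqref{known}.

b) Let $H<1/2$ and fix a large $u$. By \eqref{main}, $\ln\bigl(e^{\Lambda(u)T}P(M_H(T)\le u)\bigr)$ is positive and of exact order $T^{2H}$ as $T\to\infty$. Thus the survival probability is not asymptotic to a multiple of an exponential, although the correlations are summable.

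c) In case (iii), $F(T)/(T\lambda)\sim\mathcal C_Hu^2h^2/(2\theta)\to0$, because $uh$ is bounded by a power of $\ln\theta$. As $\mathcal D_H<1$, the condition $\theta\to0$ in (i) is also necessary. It holds whenever $T\lambda$ is bounded, so (i) includes the Gumbel limit law.

d) When $(1-H)v>u$, the maximum defining $h$ is attained at a window shorter than one. In particular, for $H>1/2$ and fixed $u>0$,
$$F(T,u)\sim\frac{\mathcal C_HH^2}{2}\Bigl(\frac{1-H}u\Bigr)^{2/H-2}T^{2-2H}\bigl((4H-2)\ln T\bigr)^{1/H},\qquad T\to\infty.$$
The logarithm has power $1/H$, whereas it has power one in the capacity asymptotics for stationary Gaussian fields.

\section{Proofs}

We drop the index $H$ from $B_H$ and $Z_H$. The positive constants $c,C$ may change from line to line and do not depend on $u$ or $T$. Besides \eqref{known} and the inequalities of Borell and Slepian, we use the following facts. In the first three, $X$ is a centered Gaussian element of a space of continuous functions on a compact set.
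\begin{itemize}
\item[(F1)] For a closed convex set $D$, the map $y\mapsto P(X+y\in D)$ is log-concave (Borell (1974)).
\item[(F2)] If $Y$ is centered and jointly Gaussian with $X$, and $k=\Cov(X(\cdot),Y)$, then $\E\{e^Y;X\in D\}=e^{\Var Y/2}P(X+k\in D)$. By Jensen's inequality, $P(X+k\in D)\ge e^{-\Var Y/2}P(X\in D)$ for symmetric $D$.
\item[(F3)] For closed symmetric convex sets, $P(X\in D\cap D')\ge P(X\in D)P(X\in D')$ (Royen (2014)).
\item[(F4)] If each event $E_i$ of a finite sequence is independent of the family $\{E_j:|j-i|\ge2\}$, then $-\ln P(\bigcap E_i^c)\le(1+o(1))\sum P(E_i)$ as $\max P(E_i)\to0$. This is the local lemma with weights $(1+\ve)P(E_i)$.
\item[(F5)] If convex functions converge pointwise on an open interval to a differentiable function, their subgradients converge to its derivative.
\end{itemize}

For an interval $I$ put
$$M(I)=\max_{\tau\in[0,1],\,s\in I}Z(\tau,s),\qquad V(I)=\sup_{\tau\in(0,1],\,s\in I}\frac{Z(\tau,s)-u}{\tau}.$$
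Thus $V(I)$ is the smallest drift that must be subtracted from $B$ to avoid an exceedance, and $\{M(I)\le u\}=\{V(I)\le0\}$. The first two lemmas serve both theorems.

\begin{lem}\label{local}
(a) For $d>0$ there are $c,C>0$ such that, for $x\ge0$ and intervals $I,I'$ of length at most one at distance at least $d$,
$$P(M(I)>x,\,M(I')>x)\le Ce^{-(1+c)x^2/2}.$$
(b) $P(M([0,1])>u,\,M([1,2])>u)=\beta(u)=o(\lambda)$.

(c) If $u\to\infty$, $T_0\le N\le e^u$ and $a=o(u)$, then
$$P(V([0,N])>a)=N\lambda\exp\bigl(-ua+o(1+u|a|)\bigr).$$
\end{lem}

{\bf Proof:} The variance of $Z(\tau,s)+Z(\tau',s')$ is a continuous function of $(\tau,\tau',s'-s)$. It is less than $4$ for $s\ne s'$, and at most $2+o(1)$ as $|s-s'|\to\infty$. Borell's inequality for this sum gives (a). Part (b) follows from inclusion--exclusion and \eqref{known}.

By (a), (b) and Bonferroni's inequality, $p(n)\sim n\lambda$ uniformly in the integers $1\le n\le e^{2u}+1$. By monotonicity in $N$ and \eqref{known}, $p(N)\sim N\lambda$ uniformly in $T_0\le N\le e^{2u}$. Fix $\ve\in(0,1)$ and let $E$ be the event that $Z(\tau,s)>u-|a|$ for some $\tau\le1-\ve$ and $s\in[0,N]$. Borell's inequality gives $P(E)\le CNe^{-(1+c_\ve)u^2/2}$. Outside $E$,
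$$M([0,N])>u+\max(a,(1-\ve)a)\ \Rightarrow\ V([0,N])>a\ \Rightarrow\ M([0,N])>u+\min(a,(1-\ve)a).$$
Since $\lambda(u+a)=\lambda(u)e^{-ua-a^2/2+o(1)}$ and $\ve$ is arbitrary, (c) follows. \hfill$\Box$

\medskip
Let $W$ be a white noise on $\R\times(0,\infty)$ and let $\psi\ne0$ be smooth with support in $(-1/2,1/2)$. The process
\begin{equation}\label{rep}
B(t)=\iint\Bigl[\psi\Bigl(\frac{t-y}\ell\Bigr)-\psi\Bigl(\frac{-y}\ell\Bigr)\Bigr]\ell^{H-1}\,W(dy,d\ell)
\end{equation}
has finite variance and stationary increments, and it is $H$-self-similar. We normalise $\psi$ so that it is a standard fBm. Given $L\ge2$, let $B^0$ be the part of \eqref{rep} with $\ell\le L$. The superscript $0$ marks quantities built from $B^0$.

\begin{lem}\label{split}
We have $B(t)=B^0(t)+\int_0^t\xi(y)dy$, where $\xi$ is a smooth centered stationary Gaussian process independent of $B^0$. The increments of $B^0$ on $[a,b]$ depend only on the noise with $y\in(a-L/2,b+L/2)$. The covariance $r$ of $\xi$ satisfies
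\begin{equation}\label{cov}
r(t)=H(2H-1)|t|^{2H-2}\quad(|t|\ge L),\qquad |r^{(n)}(t)|\le C(L\vee|t|)^{2H-2-n}\quad(n=0,1,2),
\end{equation}
and
\begin{equation}\label{xi}
P\Bigl(\max_{[0,2]}|\xi|>x\Bigr)\le C\exp(-cx^2L^{2-2H}),\qquad x>0.
\end{equation}
\end{lem}

{\bf Proof:} Take $\xi(t)=\iint_{\ell>L}\psi'((t-y)/\ell)\ell^{H-2}W(dy,d\ell)$. Then $r(t)=\int_L^\infty\ell^{2H-3}\psi_1(t/\ell)d\ell$, where the autocorrelation $\psi_1$ of $\psi'$ is smooth and supported in $[-1,1]$. This gives the bounds in \eqref{cov}. The identity in \eqref{cov} holds because $B^0$ contributes nothing to covariances of increments at distance at least $L$. Finally, $\max_{[0,2]}|\xi|\le\int_0^2(|\xi|+|\xi'|)$ has mean $O(L^{H-1})$, so Borell's inequality gives \eqref{xi}. \hfill$\Box$

\medskip
We now prepare the proof of Theorem \ref{th1}. Until it is complete, let $H<1/2$ and
$$L=\lceil e^{\gamma u^2}\rceil,\qquad R=L+2,\qquad \eta=L^{H-1/2},\qquad \cE=\lambda e^{-cu^2}.$$
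Here $\gamma\in(0,1/10)$ is so small that the bound of Lemma \ref{local}(a), with $d=1$ and $x=u-3$, is $o(\lambda L^{-3})$. The constant $c$ in $\cE$ may decrease from line to line.

For $T\ge1$ we shall compare $F(2T+3)$ with $2F(T)$. Divide $[-T,T+3]$ into the cells $I_k=[k,k+1]\cap[-T,T+3]$, $-\lceil T\rceil\le k\le\lceil T\rceil+2$. All cells are full (of length one), except possibly the two extreme ones. The cells with $k<0$ form the left side, those with $k\ge3$ form the right side, and $\cS$ is the index set of both sides. We use three kinds of models.
\begin{itemize}
\item \emph{The true model:} $V_k=V(I_k)$ for all cells.
\item \emph{Model $\alpha\in[0,1]$:} only the cells in $\cS$ are present. On the left, $V_k$ is built from $B^0$ and $\sqrt\alpha\,\xi+\sqrt{1-\alpha}\,\xi_1$. On the right it is built from $\widetilde B^0$ and $\sqrt\alpha\,\xi+\sqrt{1-\alpha}\,\xi_2$. Here $\xi_1,\xi_2$ are independent copies of $\xi$, and $\widetilde B^0$ arises from $B^0$ by replacing $W$ on $\{|y|\le L,\ \ell\le L\}$ with an independent copy. The variables $V_k^0$ of the left side are then independent of those of the right side.
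\item \emph{The smoothed model $\alpha$:} the suprema defining $V_k$ and $V_k^0$ run over a finite set of windows $w=(\tau,s)$, and $\sigma G_w$ is added to the term indexed by $w$. The $G_w$ are further independent standard normal variables. As the finite sets increase to dense sets and $\sigma\downarrow0$ fast enough, $V_k$ and $V_k^0$ converge almost surely to their values in model $\alpha$. We only use smoothings so fine that, with probability at least $1-\lambda^4$, no $V_k^0$ moves by more than $\eta$.
\end{itemize}

In every model, $|V_k-V_k^0|\le\zeta_k$, where $\zeta_k$ is the maximal modulus on $[k,k+2]$ of the smooth process used in cell $k$. The $V^0_k$ are independent of the smooth processes, and two families of them are independent if their index sets are at distance at least $R$. By Lemma \ref{local} and \eqref{xi}, for each fixed $g\in\R$,
\begin{align}
&P(V_k^0>g/u)=(1+o(1))\lambda e^{-g},&&P(V_k^0>-2)\le\lambda e^{3u},\label{S1}\\
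&P(V_k^0>g/u,\,V_{k+1}^0>g/u)=o(\lambda),&&P(V_k^0>-2,\,V_l^0>-2)\le\lambda L^{-3}\quad(|k-l|\ge2).\label{S2}
\end{align}
For a cell that is not full, the first relation is only an upper bound. These estimates, and those below, are uniform in $T$, in the cells and in the model. For a set $J$ of cells write $A_J=\{V_l\le0\text{ for all }l\in J\}$.

The next lemma shows that conditioning on $A_J$ keeps the smooth process small, however large $J$ is.

\begin{lem}\label{cond}
For all large $u$, in every model and for all $J$ and $k$, we have $P(A_J)>0$ and
\begin{equation}\label{ind}
P(\zeta_k>\eta\mid A_J)\le\lambda^4,\qquad P(V_k>-1\mid A_J)\le4\lambda e^{3u}.
\end{equation}
Consequently, if $J'\subset J$ and $|J\setminus J'|\le10R$, then
\begin{equation}\label{ratio}
P(A_J)=(1+O(e^{-cu^2}))P(A_{J'}).
\end{equation}
\end{lem}

{\bf Proof:} We use induction on $J$, assuming positivity and \eqref{ind} for all its proper subsets. By (F1), the function $G(a)=\ln P(V_l\le a_l,\ l\in J)$ is concave on $\R^J$, and it is nondecreasing. Let $e_l$, $l\in J$, be the unit vectors. The hypothesis for $J\setminus\{l\}$ gives
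$$e^{G(-e_l)}\ge\tfrac12P(A_{J\setminus\{l\}})\ge\tfrac12e^{G(0)}.$$
Hence $G$ is finite near $0$ and has a supergradient there with all coordinates in $[0,\ln2]$. It follows that $G(a)\le G(0)+\sum_l a_l$ when all $a_l\ge0$.

Let $Y$ be $\pm L^{1-H}$ times the value, or the derivative, at some point of the smooth process used in cell $k$. By \eqref{cov}, $\Var Y\le C$. The covariances of $Y$ with the terms of the supremum defining $V_l$ are bounded in modulus by numbers $c_l$ with
$$\sum_lc_l\le CL^{1-H}\sum_{n\in\mathbb Z}(L\vee|n|)^{2H-2}\le CL^H.$$
This is where $H<1/2$ is needed. By (F2),
$$\E\{e^Y\mid A_J\}\le\exp\bigl(\tfrac12\Var Y+G((c_l))-G(0)\bigr)\le e^{CL^H}.$$
We bound $\zeta_k$ by an integral as in Lemma \ref{split}. Jensen's inequality then gives $\E\{\exp(L^{1-H}\zeta_k/4)\mid A_J\}\le2e^{CL^H}$. Therefore
$$P(\zeta_k>\eta\mid A_J)\le2\exp(CL^H-L^{1/2}/4)\le\lambda^4 .$$

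Next let $J'=\{l\in J:|l-k|\ge R\}$. As $V_k^0$ is independent of $A_{J'}$, we have $P(V_k>-1\mid A_{J'})\le\lambda e^{3u}+\lambda^4$. Also $P(A_J\mid A_{J'})\ge1-8R\lambda e^{3u}\ge1/2$; this is trivial if $J'=J$, and otherwise it follows from the hypothesis for $J'$. Dividing the first bound by the second completes the induction. Finally, \eqref{ratio} follows from \eqref{ind} and the union bound. \hfill$\Box$

\medskip
Let $\Pi(\alpha)=P(A_\cS)$ in model $\alpha$. In model $0$ the two sides are independent, so $\Pi(0)=e^{-2F(T)}$.

\begin{lem}\label{gap}
There is a number $b(u)=O(\lambda)$, not depending on $T\ge1$, such that
$$F(2T+3)=-\ln\Pi(1)+b(u)+O(\cE).$$
\end{lem}

{\bf Proof:} Let $J_n=\{k\in\cS:|k|\ge nR\}$ and $A=A_{J_2}$. The event $A$ does not involve the resampled noise, so it is the same in the true model and in model $1$. In both models, \eqref{S2}, \eqref{ind} and \eqref{ratio} give
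\begin{equation}\label{pairs}
\sum_{|k|,|l|<2R,\ |k-l|\ge2}P(V_k>0,V_l>0,A)\le CL^2(\lambda L^{-3}+2\lambda^4)P(A_{J_3})=O(\cE)P(A).
\end{equation}
Let $U$ be the event that $V_k\le0$ for all left cells outside $J_2$, and let $U'$ be the corresponding event on the right. Then
$$P(A_\cS)=P(U\cap A)+P(U'\cap A)-P(A)+P(U^c\cap U'^c\cap A).$$
The first three terms agree in the two models, since exchanging the resampled noise with its copy leaves $A$ unchanged. The last term is bounded by \eqref{pairs}. By \eqref{ratio}, the true model therefore satisfies
\begin{equation}\label{true}
P(A_\cS)=(1+O(\cE))\Pi(1).
\end{equation}

We stay in the true model. Let $D=\{M([0,3])>u\}$, $E=D\cap\{V_{-1}\le0,V_3\le0\}$ and $b(u)=P(E)\le p(3)$. By \eqref{pairs},
$$P(D\cap A_\cS)=P(E\cap A)+O(\cE)P(A).$$
The function $f_1(a)=-\ln P(V([0,1])\le a)$ is convex, nonnegative and nonincreasing, and $f_1(-1)\le\lambda e^{2u}$ by Lemma \ref{local}(c). Hence, for a full cell,
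$$P(|V_k^0|\le\eta)\le f_1(-3\eta)-f_1(2\eta)+\lambda^4\le C\eta\lambda e^{2u}+\lambda^4=O(\cE).$$
Define $E^0$ like $E$, but from the $V_k^0$. It is independent of $A$. It can differ from $E$ only if $|V_k^0|\le\eta$ or $\zeta_k>\eta$ for some $-1\le k\le3$. By \eqref{ind}, both $P(E\mid A)$ and $P(E)$ thus equal $P(E^0)+O(\cE)$. With \eqref{ratio} we obtain $P(D\mid A_\cS)=b(u)+O(\cE)$. Since $e^{-F(2T+3)}=P(A_\cS)(1-P(D\mid A_\cS))$, the claim follows from \eqref{true}. \hfill$\Box$

\begin{lem}\label{interp}
Uniformly in $T\ge1$,
$$\ln\Pi(1)-\ln\Pi(0)=-(1+o(1))(1-2^{2H-1})u^2\lambda^2T^{2H}+O(\cE).$$
\end{lem}

{\bf Proof:} We first bound the density of $V_k$. Let $Y=B^0(k+3)-B^0(k-1)$, with $\widetilde B^0$ in place of $B^0$ on the right side. For $t\in[k,k+2]$,
$$\frac{d}{dt}\Cov(B^0(t),Y)=H\bigl[(k+3-t)^{2H-1}+(t-k+1)^{2H-1}\bigr]+O(L^{2H-2})\ge c,$$
and $c\le\Var Y\le C$. After regression on $Y$, the variable $V_k$ is a supremum of affine functions of $Y$ with slopes at least $c$ and intercepts independent of $Y$. So, given the smooth processes, $V_k$ has a density bounded by $C$. In particular it has no atom at $0$, and it suffices to prove the lemma for the smoothed models.

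In a smoothed model put $X_w=(Z(w)-u)/\tau$ and $\chi_k(a)=\prod_w\Psi((X_w-a)/\sigma)$, the product being over the windows of cell $k$. Then $\Pi(\alpha)=\E\prod_{k\in\cS}\chi_k(0)$. Only the covariances between a left window $w$ and a right window $w'$ depend on $\alpha$. They equal $\alpha r_{ww'}$, where $r_{ww'}$ is the average of $r(x-y)$ over $x$ in the first window and $y$ in the second. Gaussian interpolation gives
\begin{equation}\label{der}
\Pi'(\alpha)=\sum_{w,w'}r_{ww'}\,\E\,\frac{\partial^2}{\partial X_w\partial X_{w'}}\prod_{k\in\cS}\chi_k(0).
\end{equation}
Each expectation is nonnegative. For a left cell $i$ and a right cell $j$, their sum over $w$ in cell $i$ and $w'$ in cell $j$ is $S_{ij}(\cS)$, where
$$S_{ij}(J)=\E\Bigl\{\chi_i'(0)\chi_j'(0)\prod_{l\in J\setminus\{i,j\}}\chi_l(0)\Bigr\}.$$
We claim that
\begin{equation}\label{two}
S_{ij}(\cS)=(1+o(1))u^2\lambda^2\,\Pi(\alpha)
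\end{equation}
if both cells are full, and that $S_{ij}(\cS)\le Cu^2\lambda^2\Pi(\alpha)$ in all cases.

Let $\cN_i$ consist of the cells $l$ on the side of $i$ with $|l-i|<R$. Define $\cN_j$ likewise, and put $\cN=\cN_i\cup\cN_j$ and $J=\cS\setminus\cN$. Let $J'\subset J$ be defined like $J$, with $2R$ in place of $R$. Write $P_\xi$ for probability given the smooth processes, and set
$$d_i=\partial_aP_\xi(V_i\le a)\big|_{a=0},\qquad \tilde d_i=\partial_aP_\xi(V_i\le a,\,A_{\cN_i\setminus\{i\}})\big|_{a=0}.$$
Then $0\le\tilde d_i\le d_i\le C$. Conditional independence and $0\le\chi_l\le1$ give
\begin{equation}\label{sand}
\begin{gathered}
S_{ij}(J)=\E\{d_id_j;A_J\},\\
0\le S_{ij}(J)-S_{ij}(\cS)\le S_{ij}(J')-S_{ij}(J'\cup\cN)=\E\{d_id_j-\tilde d_i\tilde d_j;A_{J'}\}.
\end{gathered}
\end{equation}

Suppose that $\zeta_l\le\eta$ for all $l\in\cN$. By \eqref{S1}, $P_\xi(A_{\cN_i})\to1$. If cell $i$ is full, then by \eqref{S1}, \eqref{S2} and $u\eta\to0$ the two functions
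$$g\mapsto-\lambda^{-1}\ln P_\xi(V_i\le g/u),\qquad g\mapsto-\lambda^{-1}\ln P_\xi(V_i\le g/u\mid A_{\cN_i\setminus\{i\}})$$
converge to $e^{-g}$. They are convex by (F1), so (F5) shows that $d_i$ and $\tilde d_i$ both equal $(1+o(1))u\lambda$. If the cell is not full, the first function is still nonnegative, convex and bounded at $g=-1$, whence $d_i\le Cu\lambda$. The same statements hold for $j$.

By \eqref{ind}, the supposition fails with probability at most $4R\lambda^4=o(\lambda^2)$, given $A_J$ or given $A_{J'}$. By \eqref{ratio}, $P(A_J)\sim P(A_{J'})\sim\Pi(\alpha)$. The claim now follows from \eqref{sand}.

We insert the claim in \eqref{der}. For $j-i\ge R$, \eqref{cov} gives
$$r_{ww'}=-(1+o(1))H(1-2H)(j-i)^{2H-2}.$$
The pairs with $j-i<R$, and those containing a cell that is not full, contribute $O(L)$ to both $\sum_{i,j}\max|r_{ww'}|$ and $\sum_{i,j}(j-i)^{2H-2}$. Finally,
$$\sum_{i,j}(j-i)^{2H-2}=\int_0^T\!\!\int_0^T(x+y)^{2H-2}dx\,dy+O(1)=\frac{1-2^{2H-1}}{H(1-2H)}\,T^{2H}+O(1).$$
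Thus $\Pi'(\alpha)/\Pi(\alpha)=-(1+o(1))(1-2^{2H-1})u^2\lambda^2T^{2H}+O(Lu^2\lambda^2)$. Since $Lu^2\lambda^2=O(\cE)$, integration over $\alpha$ finishes the proof. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{th1}.} Increments of $B$ over disjoint intervals are negatively correlated. Slepian's inequality therefore gives $F(T_1+T_2+3)\ge F(T_1)+F(T_2)$. By Fekete's lemma, $\Lambda=\lim F(T)/T$ exists in $[0,\infty]$.

Put $G(x)=F(x-3)+b(u)$ for $x\ge4$. Lemmas \ref{gap} and \ref{interp} give, uniformly in $x\ge4$,
$$G(2x)-2G(x)=(1+o(1))(1-2^{2H-1})u^2\lambda^2x^{2H}+O(\cE).$$
Apply this at $2^nx$, multiply by $2^{-n-1}$ and sum over $n\ge0$. The left-hand side telescopes, and the series on the right converges because $2H<1$. Hence $\Lambda<\infty$ and
$$\Lambda x-G(x)=\bigl(\tfrac12+o(1)\bigr)u^2\lambda^2x^{2H}+O(\cE).$$
As $(T+3)^{2H}=T^{2H}+O(1)$, this is \eqref{main} for $T\ge1$, with $3\Lambda-b(u)$ in place of $\beta(u)$. For $T\le2$ we have $F(T)=p(T)+O(\lambda^2)$. The cases $T=1$ and $T=2$ therefore give $\Lambda=p(2)-p(1)+O(\cE)$ and $3\Lambda-b(u)=\beta(u)+O(\cE)$. This proves \eqref{Lam}, and \eqref{main} for $T\ge1$.

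For $T_0\le T<1$ we have $p(T+1)-p(T)=P(M([0,1])>u,\,M([1,1+T])\le u)$. This differs from $p(2)-p(1)$ by at most $P(M([0,1])>u,\,M([1+T,2])>u)$, which is $O(\cE)$ by Lemma \ref{local}(a). So $F(T)=F(T+1)-\Lambda+O(\cE)$, and \eqref{main} holds for these $T$ as well.

For large $u$, both $F(T)$ and $\Lambda T+\beta$ exceed $\lambda T/2$ for all $T\ge T_0$. The difference in \eqref{unif} is thus at most
$$C(u^2\lambda^2T^{2H}+\cE)e^{-\lambda T/2}\le C(u^2\lambda^{2-2H}+\cE)=O(\cE).$$
This completes the proof. \hfill$\Box$

\medskip
We turn to Theorem \ref{th2} and argue along sequences $(u,T)$. In case (i), Lemma \ref{local}(c) with $a=0$ settles $T\le e^u$, so we assume $T>e^u$. Put $v=u$ in cases (i) and (ii). In all three cases $v\to\infty$. From now on
$$L=v^{4/(1-H)},\qquad N=L^2,\qquad N'=N+L+1,\qquad\eta=v^{-2}.$$
In cases (ii) and (iii), $T^{1-2H}=u^2\lambda/\theta=v^{O(1)}e^{-v^2/2}$. So in every case $T$ eventually exceeds each power of $v$. Define
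$$q(a)=P(V^0([0,N])>a),\qquad f(a)=-\ln(1-q(a)).$$
By \eqref{xi},
\begin{equation}\label{qq}
P(V([0,N])>a+\eta)-CNe^{-cv^4}\le q(a)\le P(V([0,N])>a-\eta)+CNe^{-cv^4}.
\end{equation}
Write $\|\varphi\|^2=\Var\int_0^1\varphi\,dB$. For $H>1/2$ this equals $\int_0^1\varphi K\varphi$.

\begin{lem}\label{up}
Let $\kappa\ge0$ depend on $(u,T)$, and let $\varphi$ be a fixed bounded measurable function on $[0,1]$. If $H\le1/2$, take $\kappa=0$ and omit the terms containing it. There are numbers $a_i=\kappa(K\varphi(iN/T)+o(1))-\eta$, $0\le i<T/N$, with $o(1)$ uniform in $i$, such that if $\max_iq(a_i)\to0$, then
$$F(T)\le\tfrac12\kappa^2T^{2-2H}(\|\varphi\|^2+o(1))+(1+o(1))\sum_iq(a_i)+CTe^{-cv^4}.$$
\end{lem}

{\bf Proof:} Let $Y=\kappa T^{1-2H}\int_0^T\varphi(y/T)\xi(y)dy$ and $k(t)=\Cov(\xi(t),Y)$. By \eqref{cov},
$$k(t)=\kappa\bigl(K\varphi(t/T)+O((L/T)^{2H-1})\bigr),\qquad \Var Y=\kappa^2T^{2-2H}(\|\varphi\|^2+o(1)).$$
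By (F2), (F3) and \eqref{xi}, the event $\{|\xi+k|\le\eta\text{ on }[0,2T]\}$ has probability at least $\exp(-\frac12\Var Y-CTe^{-cv^4})$.

Put $a_i=\min_{[iN,(i+1)N+1]}k-\eta$. These numbers have the stated form because $K\varphi$ is uniformly continuous on $\R$. On the above event, $M_H(T)\le u$ as soon as $V^0([iN,(i+1)N])\le a_i$ for all $i$. The latter events are independent of $\xi$, and (F4) applies to their complements because $N\ge L+1$. \hfill$\Box$

\begin{lem}\label{low}
The function $f$ is finite and convex on $(0,\infty)$, and it has subgradients $-\mu(a)\le0$ with the following property. Fix $n\ge1$. Let $a(x)>0$ and $\omega(x)\in[0,1]$ be constant on each interval $[j/n,(j+1)/n)$ of $[0,1)$, and put $m=\omega\mu(a)/N'$. Then, with $T_1=nN'\lfloor T/(nN')\rfloor\sim T$,
$$F(T)\ge T_1\int_0^1\Bigl(\frac{\omega f(a)}{N'}+am\Bigr)dx-\frac12\Bigl(T_1^H\|m\|+CN\sqrt T\max m\Bigr)^2 .$$
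\end{lem}

{\bf Proof:} For $z\in C[0,N+1]$ define
$$\mathfrak f(z)=-\ln P\Bigl(Z^0(\tau,s)+\int_s^{s+\tau}z\le u\ \text{ for all }\tau\in[0,1],\ s\in[0,N]\Bigr).$$
This functional is nonnegative and nondecreasing, it is convex by (F1), and $\mathfrak f(-a)=f(a)$ for constants $a$. A centered Gaussian measure charges every ball around the origin, so $\mathfrak f(0)<\infty$. Hence $\mathfrak f$ is bounded near each constant $-a<0$ and has a subgradient there. By monotonicity, this subgradient is a positive measure $\nu_a$. Let $\mu(a)$ be its mass. For $\omega\in[0,1]$,
\begin{equation}\label{tan}
\mathfrak f(z)\ge\omega\Bigl(f(a)+a\mu(a)+\int z\,d\nu_a\Bigr).
\end{equation}

Given $\xi$, the variables $M([iN',iN'+N])$, $0\le i<T_1/N'$, are independent. Use \eqref{tan} on the $i$th block with $a_i=a(iN'/T_1)$ and $\omega_i=\omega(iN'/T_1)$. This gives
$$e^{-F(T)}\le\exp\Bigl(-T_1\int_0^1\Bigl(\frac{\omega f(a)}{N'}+am\Bigr)dx\Bigr)\E e^{-\Xi},\qquad \Xi=\sum_i\omega_i\int\xi(iN'+y)\,\nu_{a_i}(dy).$$
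On $[iN',(i+1)N')$ the translate of $\omega_i\nu_{a_i}$ has the same mass as $m(y/T_1)dy$. Integration by parts therefore yields
$$\Xi=\int_0^{T_1}m(y/T_1)\xi(y)dy+\int_0^{T_1}G(y)\xi'(y)dy$$
with a deterministic $G$ satisfying $|G|\le N'\max m$. Since $B^0$ and $\xi$ are independent, the first integral has variance at most $\Var\int_0^{T_1}m(y/T_1)dB(y)=T_1^{2H}\|m\|^2$. The second has variance at most $CN^2T(\max m)^2$, because $\int|r''|\le C$ by \eqref{cov}. As $\E e^{-\Xi}=e^{\Var\Xi/2}$, the lemma follows. \hfill$\Box$

\begin{lem}\label{thr}
In case (iii) put $Q=T^{1-2H}h^2$. Then $Q=v^{O(1)}e^{-v^2/2}$, and for each $\ve\in(0,1)$,
$$\frac{q((1+\ve)h)}{NQ}\to0,\qquad\frac{q((1-\ve)h)}{NQ}\to\infty.$$
\end{lem}

{\bf Proof:} We have $(\ln\theta)/v\le v-u\le h\le Cv^{1/H}$. This gives the order of $Q$ and shows that $\eta=o(h)$. By \eqref{qq}, it suffices to prove the two limits with $P(V([0,N])>\cdot)$ in place of $q$. Passing to subsequences, we distinguish two cases.

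If $\ln\theta=o(u^2)$, then $h=v-u\sim(\ln\theta)/u=o(u)$. By Lemma \ref{local}(c), the two probabilities equal $N\lambda\theta^{-(1\pm\ve)+o(1)}$. Since $Q=\lambda u^2h^2/\theta=\lambda\theta^{-1+o(1)}$, the limits follow.

Now let $\ln\theta\ge cu^2$. The maximum defining $h$ is attained at $\tau_*$ with $\tau_*^H=\min(1,u/((1-H)v))$. The quantity $h\tau_*^{1-H}$ equals $v-u$ or $Hv$, so it is at least $cv$. The single window $(\tau_*,0)$ gives
$$P(V([0,N])>(1-\ve)h)\ge\Psi(v-\ve h\tau_*^{1-H})\ge\Psi((1-c\ve)v),$$
which proves the second limit.

For $a=(1+\ve)h$ we claim that $u+a\tau\ge(1+c\ve)v\tau^H$ for all $\tau\in(0,1]$. This is clear if $v\tau^H\le u/2$. Otherwise $\tau\ge c\tau_*$, so that $h\tau^{1-H}\ge cv$, and the claim follows from $u+a\tau\ge v\tau^H+\ve h\tau$. Thus the field $Z(\tau,s)/(u+a\tau)$ on $[0,1]^2$ has standard deviation at most $1/((1+c\ve)v)$. Its expected supremum tends to zero by dominated convergence, because $a\to\infty$, $u$ is bounded below and $Z(0,s)=0$. Borell's inequality gives $P(V([0,N])>a)\le CNe^{-(1+c\ve)v^2/2}$, which proves the first limit. \hfill$\Box$

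\medskip
{\bf Proof of Theorem \ref{th2}.} In cases (i) and (ii), \eqref{qq}, Lemma \ref{local}(c) and (F5) give
\begin{equation}\label{fmu}
f(g/u)\sim q(g/u)\sim N\lambda e^{-g},\qquad\mu(g/u)\sim Nu\lambda e^{-g}.
\end{equation}
The first two relations hold locally uniformly in $g\in\R$, and the last one holds for each $g>0$. Apply Lemma \ref{low} with $\omega=1$ and $a=g/u$, where $g$ is now a fixed positive step function. Since $T^{2H}u^2\lambda^2=T\lambda\theta$ and $N^2u^2\lambda\to0$, we obtain
\begin{equation}\label{lb}
\frac{F(T)}{T\lambda}\ge\int_0^1(1+g)e^{-g}dx-\frac\theta2\|e^{-g}\|^2+o(1).
\end{equation}

(i) Take $g$ constant in \eqref{lb} and let it decrease to zero. This gives $\liminf F(T)/(T\lambda)\ge1$. Lemma \ref{up} with $\kappa=0$, together with \eqref{fmu}, gives the matching upper bound.

(ii) The map $g\mapsto\theta_0K(e^{-g})$ is continuous and sends the nonnegative functions of $C[0,1]$ to a bounded equicontinuous set of positive functions. By Schauder's theorem it has a fixed point $g_*$. If $g_1,g_2$ are two fixed points, then
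$$0\le\theta_0\|e^{-g_1}-e^{-g_2}\|^2=\int_0^1(e^{-g_1}-e^{-g_2})(g_1-g_2)dx.$$
The integrand is negative wherever $g_1\ne g_2$, so the fixed point is unique.

We have $\theta_0\|e^{-g_*}\|^2=\int_0^1g_*e^{-g_*}dx$. Letting the step functions in \eqref{lb} tend uniformly to $g_*$ gives $\liminf F(T)/(T\lambda)\ge\mathcal D_H(\theta_0)$. Conversely, apply Lemma \ref{up} with $\kappa=1/u$ and $\varphi=\theta_0e^{-g_*}$, so that $K\varphi=g_*$ on $[0,1]$. By \eqref{fmu} and $T^{2-2H}u^{-2}=T\lambda/\theta$,
$$\limsup\frac{F(T)}{T\lambda}\le\frac{\|\varphi\|^2}{2\theta_0}+\int_0^1e^{-g_*}dx=\mathcal D_H(\theta_0).$$

(iii) Let $\rho$ be the probability density on $[0,1]$ proportional to $(y(1-y))^{1/2-H}$. We use the classical identity
$$\int_0^1|x-y|^{2H-2}(y(1-y))^{1/2-H}dy=\Gamma(H-1/2)\Gamma(3/2-H),\qquad x\in[0,1];$$
see Norros, Valkeila and Virtamo (1999). It says that $K\rho=1/\mathcal C_H$ on $[0,1]$, and hence $\|\rho\|^2=1/\mathcal C_H$. Fix $\ve\in(0,1)$.

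By Dini's theorem, $\varphi=\min(\mathcal C_H\rho,n)$ satisfies $K\varphi\ge1-\ve$ on $[0,1]$ for large $n$. Also $\|\varphi\|^2\le\mathcal C_H$. Apply Lemma \ref{up} with $\kappa=(1+2\ve)h/(1-\ve)$. Eventually all $a_i\ge(1+\ve)h$, so $\sum_iq(a_i)=o(TQ)$ by Lemma \ref{thr}. Therefore
$$\limsup\frac{F(T)}{TQ}\le\frac{\mathcal C_H}2\Bigl(\frac{1+2\ve}{1-\ve}\Bigr)^2.$$

For the lower bound let $a=(1-\ve)h$. By convexity, $\mu(a)\ge(f(a)-f((1+\ve)h))/(2\ve h)$. Lemma \ref{thr} then shows that $\mu(a)/(N'T^{1-2H}h)\to\infty$. Let $\rho_n$ be the step function formed by the averages of $\rho$ over $n$ equal intervals. For fixed $n$ we can eventually choose $\omega(x)\in[0,1]$ in Lemma \ref{low} so that $m=\mathcal C_HT^{1-2H}a\rho_n$. As $NT^{1/2-H}\to0$, that lemma yields
$$\liminf\frac{F(T)}{TQ}\ge(1-\ve)^2\Bigl(\mathcal C_H-\frac12\mathcal C_H^2\|\rho_n\|^2\Bigr).$$
Since $\rho\in L^2[0,1]$ and $K$ is bounded on this space, $\|\rho_n\|^2\to1/\mathcal C_H$. Letting $n\to\infty$ and then $\ve\downarrow0$ gives $F(T)\sim\frac12\mathcal C_HTQ$, as claimed. \hfill$\Box$

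\begin{thebibliography}{99}\small
\bibitem{BDZ} Bolthausen, E., Deuschel, J.-D., Zeitouni, O. (1995). Entropic repulsion of the lattice free field. \emph{Comm. Math. Phys.} 170, 417--443.
\bibitem{Bo} Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.
\bibitem{DHJ} D\c{e}bicki, K., Hashorva, E., Ji, L. (2016). Extremes of a class of nonhomogeneous Gaussian random fields. \emph{Ann. Probab.} 44, 984--1012.
\bibitem{EL} Erd\H{o}s, P., Lov\'asz, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets II}, North-Holland, 609--627.
\bibitem{FFM} Feldheim, N., Feldheim, O., Muirhead, S. (2026). Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin. arXiv:2605.20587.
\bibitem{HT} Hashorva, E., Tan, Z. (2013). Large deviations of Shepp statistics for fractional Brownian motion. arXiv:1306.1998.
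\bibitem{LS} Li, X., Shi, J. (2026). Phase transitions in the hard-wall large deviations for the Gaussian free field. arXiv:2611.14448.
\bibitem{NZ} Noonan, J., Zhigljavsky, A. (2018). Approximating Shepp's constants for the Slepian process. arXiv:1812.11101.
\bibitem{NVV} Norros, I., Valkeila, E., Virtamo, J. (1999). An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. \emph{Bernoulli} 5, 571--587.
\bibitem{Pi} Piterbarg, V.I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society.
\bibitem{Ro} Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.
\bibitem{Sh} Shepp, L.A. (1971). First passage time for a particular Gaussian process. \emph{Ann. Math. Statist.} 42, 946--951.
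\bibitem{Ta} Tan, Z. (2017). Limit laws on extremes of non-homogeneous Gaussian random fields. \emph{J. Appl. Probab.} 54; arXiv:1501.04422.
\bibitem{TY} Tan, Z., Yang, Y. (2015). Extremes of Shepp statistics for fractional Brownian motion. \emph{Sci. China Math.} 58, 1779--1794.
\bibitem{Zh} Zholud, D. (2008). Extremes of Shepp statistics for the Wiener process. \emph{Extremes} 11, 339--351.
\end{thebibliography}

\end{document}
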